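# THE CONTINUOUS p-CENTER PROBLEM ON A TREE WITHOUT PARALLEL SORTING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the theorem of Megiddo and Tamir that the continuous p-center problem on a tree with $n$ vertices can be solved in $O(n\log^3 n)$ time, uniformly in $p$. As in their work, arithmetic and rounding have unit cost. The algorithm is deterministic and in fact takes $O(n\log^2 n)$ time, matching Cole's bound. It orders the depths of the vertices once, modulo the unknown optimal diameter, and needs no parallel sorting scheme, sorting network or centroid recursion.

**Key words.** location, p-centers, trees, parametric search, binary search

## 1. Introduction

Let $T=(V,E)$ be a tree with $n\ge2$ vertices and positive edge lengths. Regard the edges as line segments, let $A$ be their union, and let $d(x,y)$ be the distance between points $x,y\in A$. For an integer $p\ge1$, the *continuous p-center problem* asks for the *p-radius*

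$$r_p=\min_{y_1,\dots,y_p\in A}\ \max_{x\in A}\ \min_{1\le j\le p}d(x,y_j)$$

and for centers $y_j$ attaining it. These exist by compactness. As in Megiddo and Tamir [11], an arithmetic operation, a comparison, or rounding down to an integer counts as one step.

**THEOREM 1.** *The p-radius of a tree, and a description of size $O(n)$ of an optimal set of centers, can be computed deterministically in $O(n\log^2 n)$ steps, uniformly in $p$.*

The description consists of one arithmetic progression of centers per leaf, since an explicit list may have length $p$. Theorem 1 contains the main result of [11]. The bound itself is not new (see Table 1 and the account in [14]). Our contribution is the simpler proof.

TABLE 1. *Time bounds for the continuous problem on a tree.*

| Reference | Bound | Parallel sorting used |
|---|---|---|
| Chandrasekaran and Daughety [3] | $O(n^2\log p)$ | none |
| Megiddo and Tamir [11] | $O(n\log^3 n)$ | Preparata's scheme |
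| Cole [5], applied to [11] | $O(n\log^2 n)$ | a network of logarithmic depth |
| This paper | $O(n\log^2 n)$ | none |

The proof in [11] starts from two earlier results: a linear-time test of whether $r\ge r_p$ (see [3]), and the theorem that $2r_p$ is a distance between vertices divided by an integer [4]. It searches these candidates by Megiddo's parametric method [9], [10]. A priority queue handles the single edges. A recursion on a centroid decomposition handles the longer paths, and every level of it requires a simulated parallel sort followed by binary searches.

We show that one sort suffices for the whole tree, namely that of the $n$ vertex depths modulo $2r$. We can therefore spend $O(n\log^2 n)$ time on it, and merging by binary search is fast enough. Searching in periodic lists finds integer and fractional parts together, so single edges need no separate treatment. The whole search thus becomes $\lceil\log_2 n\rceil+1$ calls to one binary search routine. We prove the linear-time test as well, and do not use the theorem of [4]. Besides ordinary sorting, the only outside tool in Theorem 1 is linear-time selection of a weighted median. If that too is done by sorting, we still obtain the $O(n\log^3 n)$ bound of [11].

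Several ingredients are borrowed. The estimate of the number of centers by the total length, and the plan of sorting one family of lines and locating a second family in it, come from [11]. Steering many binary searches by a weighted median is the technique of Johnson and Mizoguchi [7] and Cole [5]. Our test is a continuous form of the greedy partition of a tree into subtrees of bounded diameter; compare [1], [6]. Assertion 4 is the light-edge count of Sleator and Tarjan [13]. The closest later work concerns the weighted discrete problem. There, Banik et al. [2] fold side branches onto heavy paths, and Wang and Zhang [14] begin by ranking the vertices with one global parametric sort. We return to that problem briefly in § 3.

## 2. The continuous problem

### 2.1. An overview

Root $T$ at a vertex $u$. Let $D(x)=d(u,x)$ be the *depth* of $x$, and let $L$ be the total length of the edges. A *leaf* is a vertex without children. We use the diameter $\delta=2r$ as the parameter and look for $\delta^*=2r_p>0$.

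In § 2.2 we give an $O(n)$ *test* of whether $\delta\ge\delta^*$. The algorithm maintains an open interval $I=(\alpha,\beta)$ with

$$\alpha<\delta^*\le\beta.$$

Testing a point $\gamma\in I$ *narrows* $I$ to $(\alpha,\gamma)$ or $(\gamma,\beta)$.

Call a real number $t$ *settled* if $I$ contains no number $t/k$ with $k$ a nonzero integer. Then, for every integer $k$, the sign of $t-k\delta$ is constant for $\delta\in I$. A settled number stays settled when $I$ is narrowed. Phase 1 settles all differences $D(x)-D(y)$, and Phase 2 settles all distances $d(x,y)$, for $x,y\in V$. We shall see that this forces $\delta^*=\beta$.

By a *line* we mean a function $a+b\delta$. Two lines *cross* if they are not identical but agree at a point of $I$. A list of lines is *sorted* if $z_1\le z_2\le\cdots$ throughout $I$. Both phases use the following routine, proved in the Appendix.

**SEARCH LEMMA.** *Suppose we are given $m$ pairs, each consisting of a line and a sorted list whose members are accessible by index in constant time. Suppose $m$ and the list lengths are bounded by a fixed polynomial in $n$. Then in $O((m+n)\log n)$ time we can narrow $I$ so that none of the $m$ lines crosses a member of its own list.*

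### 2.2. The test

Fix $\delta=2r>0$. A *piece* is a nonempty closed subset of $A$ of diameter at most $\delta$. Let $\mu(S)$ be the least number of pieces covering $S$, and put $M(\delta)=\mu(A)$.

**ASSERTION 1.** *Let $x$ be a deepest point of a piece, and let $c$ be the point at distance $\min(r,D(x))$ from $x$ toward the root. Then the whole piece is within distance $r$ of $c$.*

*Proof.* Let $z$ be in the piece, and let $v$ be the point where the paths from $x$ and $z$ to the root meet. Then $d(z,v)\le d(x,v)$. If $c$ is on the path from $v$ to the root, then $d(z,c)\le d(x,c)\le r$. Otherwise $c$ lies between $x$ and $v$, and $d(z,c)=d(z,x)-r\le r$. ∎

Conversely, every ball of radius $r$ is a piece. Hence $\delta\ge\delta^*$ if and only if $M(\delta)\le p$.

We compute $M(\delta)$ by pruning. Let $S\subseteq A$ be the current subtree. A *leg at $v$* is a downward path of positive length in $S$, starting at the vertex $v$, to which nothing else in $S$ is attached except at $v$. Its lower end is its *tip*. When a segment is deleted, its upper end is kept.

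**ASSERTION 2.** (i) *If a leg is longer than $\delta$, deleting its lowest segment of length $\delta$ lowers $\mu$ by one.*

*If two legs at $v$ have lengths $a,b$ with $b\le a\le\delta$, then:*

(ii) *when $a+b>\delta$, deleting the leg of length $a$ lowers $\mu$ by one;*

(iii) *when $a+b\le\delta$, deleting the leg of length $b$ leaves $\mu$ unchanged.*

*Proof.* Let $S'$ be what remains. Clearly $\mu(S')\le\mu(S)$. In (i) and (ii) the deleted segment is a piece, so $\mu(S)\le\mu(S')+1$.

(i) In a minimum cover of $S$, a piece containing the old tip can meet $S'$ only in the new tip. The other pieces cover the rest of $S'$ and, being closed, cover the new tip too.

(ii) In a minimum cover of $S$, the tips of the legs of lengths $a$ and $b$ lie in different pieces $P$ and $Q$, respectively. Points of $P\cap S'$ are within $\delta-a$ of $v$. Points of $Q\cap S'$ are within $\max(b,\delta-b)\le a$ of $v$. So the single piece $(P\cup Q)\cap S'$ can replace both in covering $S'$.

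(iii) In a minimum cover of $S'$, let $P$ contain the tip of the leg of length $a$. Points of $P\cap S'$ are within $\max(a,\delta-a)\le\delta-b$ of $v$. So $P\cap S'$ together with the deleted leg is a piece, and using it in place of $P$ covers $S$. ∎

The test visits the vertices from the leaves up. When it reaches a nonleaf $v$, each child's branch has become a single leg at $v$. It shortens each leg to length at most $\delta$ by (i), using one rounded division to perform all these cuts at once. It then applies (ii) or (iii) to two legs at a time until one is left, with a fixed order and a fixed rule for ties. Finally it deletes the last leg at the root, which is one piece. By Assertion 2, $M(\delta)$ is the number of segments deleted by (i), by (ii) and in this last step. We call these the *counted* segments. The time is $O(n)$.

The test also yields centers. Undoing its steps builds a minimum cover. Each piece of this cover starts as a counted segment and is enlarged only in (iii), by points no deeper than a point it already contains. So Assertion 1 applies at the lower end of each counted segment. If $k$ segments were counted on the leg that began at the leaf $x$, their centers lie at distances $r,3r,\dots,(2k-1)r$ from $x$ toward the root, with the root replacing a point that would lie beyond it.

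**COROLLARY.** (a) $|M(\delta)-L/\delta|\le n-1$.

(b) *If $D(x)-D(y)$ and $d(x,y)$ are settled for all $x,y\in V$, then $\delta^*=\beta$.*

*Proof.* (a) A cut of type (i) removes length $\delta$ and counts one. Every other step removes length at most $\delta$ and counts zero or one. There is one such step per leaf, so there are at most $n-1$.

(b) Think of the cuts (i) as made one at a time. A leg at $v$ that began at the leaf $x$ and has been cut $i$ times has length $D(x)-D(v)-i\delta$. If a second leg at $v$ began at $y$ and has been cut $j$ times, the two lengths add up to $d(x,y)-(i+j)\delta$. Thus every decision of the test depends on the sign of one of

$$D(x)-D(v)-(i+1)\delta,\qquad D(x)-D(y)-(i-j)\delta,\qquad d(x,y)-(i+j+1)\delta.$$

These signs are constant on $I$. So the test takes the same steps for all $\delta\in I$, and $M$ is constant on $I$. Since $M>p$ just above $\alpha$, all of $I$ lies below $\delta^*$. ∎

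### 2.3. Phase 1

Start with

$$\alpha=\frac{L}{p+n},\qquad \beta=\frac{L}{\max(1,p-n)}.$$

Corollary (a), together with $M(L)=1$, gives $M(\alpha)>p\ge M(\beta)$, as required. From now on

$$L/\alpha-L/\beta\le2n. \tag{1}$$

This inequality is what makes the running time independent of $p$.

Call a finite nonempty set of numbers *settled* if all differences of its elements are settled.

**ASSERTION 3.** *Suppose we are given pairs of sets $(X,Y)$ of total size $N=O(n\log n)$, where each $X\subseteq[0,L]$ is settled and each $Y\subseteq[-L,L]$. Then in $O((N+n)\log n)$ time we can settle, for all the pairs, all differences $y-x$ with $x\in X$ and $y\in Y$.*

*Proof.* Consider one pair, and let $q=|X|$. Because $X$ is settled, no two of the lines

$$x+k\delta\qquad(x\in X,\ k\in\mathbb Z)$$

meet in $I$. Their order is therefore the same throughout $I$, and can be read off at the midpoint $\delta_0$. Exactly $q$ of them have their value at $\delta_0$ in $[0,\delta_0)$. Find these by reducing $X$ modulo $\delta_0$, and sort them as $z_0<\dots<z_{q-1}$. The rule $z_{i+jq}=z_i+j\delta$ then gives constant-time access to the whole ordered family.

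Regard $y\in Y$ as a constant line. Up to an additive constant, $(y-z_0(\delta))/\delta$ equals $(y-x)/\delta$ for some $x\in X$. Since $|y-x|\le2L$, it varies by at most $4n$ on $I$, by (1). If $j$ is its floor at $\delta_0$, then

$$z_{(j-4n-1)q}<y<z_{(j+4n+1)q}\qquad\text{throughout } I.$$

So $y$ can cross only the $O(nq)$ lines between these two. Give $y$ this sorted list, and apply the Search Lemma to all the $y$ of all the pairs at once. Afterwards $y$ crosses no line $x+k\delta$ of its family, which means that each $y-x$ is settled. ∎

Let $X^*=\{D(v):v\in V\}$. Split $X^*$ into singletons, which are settled. In one *pass*, group the current sets in pairs, leaving at most one over, apply Assertion 3, and replace each pair by its union. The unions are settled. A pass takes $O(n\log n)$ time, and after at most $\lceil\log_2 n\rceil$ passes $X^*$ itself is settled. Phase 1 thus settles all differences of depths in $O(n\log^2 n)$ time.

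### 2.4. Phase 2

If $v$ is the lowest common ancestor of the vertices $x$ and $y$, then

$$d(x,y)=D(x)-\bigl(2D(v)-D(y)\bigr). \tag{2}$$

Since $x$ and $y$ may be interchanged, few of the numbers $2D(v)-D(y)$ are needed.

**ASSERTION 4.** *In $O(n\log n)$ time we can list a set $H$ of $O(n\log n)$ pairs $(v,y)$, with $y$ a vertex in the subtree of $v$, such that whenever $v$ is the lowest common ancestor of $x$ and $y$, at least one of $(v,x)$ and $(v,y)$ is in $H$.*

*Proof.* At each nonleaf, mark one child whose subtree has the most vertices. Put $(v,y)$ in $H$ if $y=v$ or $y$ is in the subtree of an unmarked child of $v$. Two vertices with lowest common ancestor $v$ cannot both be in the subtree of its marked child, so $H$ has the required property.

Moving from an unmarked child to its parent at least doubles the size of the subtree. Hence each $y$ is the second entry of at most $1+\log_2 n$ pairs. Traversing the subtrees of the unmarked children lists them all. ∎

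Let $Y^*=\{2D(v)-D(y):(v,y)\in H\}$. This set lies in $[-L,L]$, because $0\le D(v)\le D(y)\le L$. Phase 2 is one application of Assertion 3, to $(X^*,Y^*)$, and takes $O(n\log^2 n)$ time. By (2), it settles every distance between vertices.

Corollary (b) now gives $r_p=\beta/2$, and the test at $\delta=\beta$ supplies at most $p$ centers attaining this radius. This proves Theorem 1. ∎

## 3. The weighted discrete case

Suppose that only the vertices must be served, that $x\in V$ has weight $w_x>0$, and that centers may still lie anywhere in $A$. Let $r^*$ be the least possible value of $\max_{x\in V}\min_j w_x\,d(x,y_j)$. Megiddo and Tamir [11] find $r^*$ in $O(n\log^2 n\log\log n)$ time. Our method also covers this result, although it does not reach the $O(n\log n)$ bound of [14].

Like [11], we use two facts due to Kariv and Hakimi [8]. For a given $r$, one can decide whether $r\ge r^*$ in $O(n)$ time. Also, $r^*=d(x,y)/(w_x^{-1}+w_y^{-1})$ for some $x,y\in V$.

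**THEOREM 2.** *On a tree with positive vertex weights, $r^*$ can be computed deterministically in $O(n\log^2 n)$ steps.*

*Proof.* If $p\ge n$ then $r^*=0$. Otherwise $r^*>0$, and we use $r$ as the parameter, starting from $I=(0,\,L\max_x w_x)$. Consider the lines

$$f_x(r)=D(x)-r/w_x\quad(x\in V),\qquad g_{vy}(r)=2D(v)-D(y)+r/w_y\quad((v,y)\in H).$$

A family of lines without crossings can be sorted by its values at the midpoint of $I$. So, starting from singletons, $\lceil\log_2 n\rceil$ merging passes with the Search Lemma put all the $f_x$ into one sorted list. One more call ensures that no $g_{vy}$ crosses an $f_x$. The total time is $O(n\log^2 n)$.

Take $x,y$ with $r^*=d(x,y)/(w_x^{-1}+w_y^{-1})$, named so that $(v,y)\in H$ for their lowest common ancestor $v$. By (2), the distinct lines $f_x$ and $g_{vy}$ agree at $r^*$. Hence $r^*\notin I$, and so $r^*=\beta$. ∎

## Appendix. Simultaneous binary searches

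We prove the Search Lemma. A *weighted median* of numbers with positive weights is one of them, $\gamma$, such that those below $\gamma$ and those above $\gamma$ each carry at most half of the total weight. It can be found in linear time [12].

For each pair, with line $y$, keep a range of consecutive *undecided* members of its list. Members before the range are $\le y$ throughout $I$, and members after it are $\ge y$. Initially the range is the whole list. The *weight* of the pair is the size of its range. Repeat the following round while some weight is positive.

1. For each pair of positive weight, take the middle undecided member $z$. If $y$ crosses $z$, record the point of crossing with the weight of the pair.
2. If any points were recorded, test their weighted median and narrow $I$.
3. Wherever $y$ does not now cross $z$, either $z\le y$ throughout $I$ or $z\ge y$ throughout $I$. Remove from the range $z$ and all members before it, or $z$ and all members after it, accordingly.

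After step 2, the pairs in which $y$ still crosses $z$ carry at most half of the total weight. Step 3 at least halves the weight of every other pair. So each round removes at least a quarter of the total weight. The total is an integer, initially polynomial in $n$, so there are $O(\log n)$ rounds. Each takes $O(m+n)$ time.

At the end, every member of a list is either $\le y$ or $\ge y$ on all of $I$. Since $I$ is open, such a member does not cross $y$. ∎

## REFERENCES

[1] M. BALABAN, N. MOSHIRI, U. MAI, X. JIA AND S. MIRARAB, *TreeCluster: Clustering biological sequences using phylogenetic trees*, PLoS ONE, 14 (2019), e0221068.

[2] A. BANIK, B. BHATTACHARYA, S. DAS, T. KAMEDA AND Z. SONG, *The p-center problem in tree networks revisited*, in Proc. SWAT 2016, LIPIcs 53, pp. 6:1–6:15.

[3] R. CHANDRASEKARAN AND A. DAUGHETY, *Location on tree networks: p-centre and n-dispersion problems*, Math. Oper. Res., 6 (1981), pp. 50–57.

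[4] R. CHANDRASEKARAN AND A. TAMIR, *An $O((n\log p)^2)$ algorithm for the continuous p-center problem on a tree*, SIAM J. Alg. Disc. Meth., 1 (1980), pp. 370–375.

[5] R. COLE, *Slowing down sorting networks to obtain faster sorting algorithms*, J. Assoc. Comput. Mach., 34 (1987), pp. 200–208.

[6] A. FARLEY, S. HEDETNIEMI AND A. PROSKUROWSKI, *Partitioning trees: Matching, domination, and maximum diameter*, Internat. J. Comput. Inform. Sci., 10 (1981), pp. 55–61.

[7] D. B. JOHNSON AND T. MIZOGUCHI, *Selecting the Kth element in $X+Y$ and $X_1+X_2+\cdots+X_m$*, SIAM J. Comput., 7 (1978), pp. 147–153.

[8] O. KARIV AND S. L. HAKIMI, *An algorithmic approach to network location problems. I: The p-centers*, SIAM J. Appl. Math., 37 (1979), pp. 513–538.

[9] N. MEGIDDO, *Combinatorial optimization with rational objective functions*, Math. Oper. Res., 4 (1979), pp. 414–424.

[10] N. MEGIDDO, *Applying parallel computation algorithms in the design of serial algorithms*, J. Assoc. Comput. Mach., 30 (1983), pp. 852–865.

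[11] N. MEGIDDO AND A. TAMIR, *New results on the complexity of p-center problems*, SIAM J. Comput., 12 (1983), pp. 751–758.

[12] A. REISER, *A linear selection algorithm for sets of elements with weights*, Inform. Process. Lett., 7 (1978), pp. 159–162.

[13] D. D. SLEATOR AND R. E. TARJAN, *A data structure for dynamic trees*, J. Comput. System Sci., 26 (1983), pp. 362–391.

[14] H. WANG AND J. ZHANG, *An $O(n\log n)$-time algorithm for the k-center problem in trees*, in Proc. 34th Symposium on Computational Geometry, 2018; arXiv:1705.02752.
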